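# How Often Does the Edge-Aware Weisfeiler-Leman Algorithm Fail?

Claude

*Autonomous unpublished manuscript*

## Abstract

The NC-1-WL algorithm of Liu, Yu and Ji adds the edges among neighbors to the 1-dimensional Weisfeiler-Leman algorithm (1-WL), and its power lies strictly between 1-WL and 3-WL. We ask what share of the failures of 1-WL it repairs, and show that it repairs almost all of them. The fraction of $n$-node graphs that are not identified is asymptotic to $\frac{32}{3}n^6 2^{-3n}$ for 1-WL, to $128\,n^8 2^{-4n}$ for NC-1-WL, and to $\frac{2^{79}}{3}n^{16}2^{-12n}$ for 3-WL. The best earlier estimate we know is the upper bound $c^{-n}$ of Babai and Kučera. We also find the rate of the ideal one-hop subgraph test, show that eight NC-GNN layers attain the rate of NC-1-WL, and extend the comparison with 1-WL to sparse random graphs.

## 1 Introduction

A message passing graph neural network (GNN) cannot separate two graphs that 1-WL does not separate (Xu et al., 2019; Morris et al., 2019). Liu et al. (2024) proposed an inexpensive remedy, in which each node also records the colors at the two ends of every edge between its neighbors. They call the resulting test NC-1-WL and its neural version NC-GNN, and they place both strictly between 1-WL and 3-WL.

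A strict inclusion needs only one example, so it does not measure the gain. Testing on a random graph does not measure it either, because 1-WL already succeeds on almost all graphs (Babai et al., 1980). One has to look at the graphs where help is needed. This work asks: **among the graphs that 1-WL fails to identify, what fraction does NC-1-WL identify?**

The answer is $1-(12+o(1))n^2 2^{-n}$. Almost every failure of 1-WL comes from six nodes that carry either a hexagon or two triangles, and the edges among neighbors tell these apart. Almost every remaining failure comes from eight nodes that carry either an octagon or two squares. Almost every failure of 3-WL comes from a 16-node Cai-Fürer-Immerman graph. In each case we determine the failure probability with its leading constant.

We first show that, up to a negligible probability, only a bounded number of nodes share their color with another node. Failure then depends on those nodes alone, and we classify the cheapest ways in which it can occur.

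## 2 Preliminaries

Graphs are simple and have no node features unless we call them colored. We write $(n)_s=n(n-1)\cdots(n-s+1)$. The random graph $G(n,p)$ contains each edge independently with probability $p$, and $q=1-p$.

**The tests.** A round of 1-WL replaces the color $c_v$ of each node by $(c_v,\{\!\{c_u: u\in\mathcal N_v\}\!\})$, where $\mathcal N_v$ is the set of neighbors. A round of NC-1-WL also appends

$$\{\!\{\,\{\!\{c_u,c_w\}\!\} : u,w\in\mathcal N_v,\ uw\in E\,\}\!\}.$$

A round of one-hop Subgraph-1-WL (Zhao et al., 2022) gives $v$ the isomorphism type of the colored subgraph induced by $\mathcal N_v\cup\{v\}$, rooted at $v$. We number the higher tests as Liu et al. do. Thus 3-WL corresponds to the bijective game with three pebbles (Cai et al., 1992; Hella, 1996), and is called 2-WL in the literature on coherent configurations.

**Definition 1** (Failure). Two graphs are *$T$-equivalent* if the test $T$ gives them the same multiset of colors in every round. The test *fails* on $G$ if some graph is $T$-equivalent but not isomorphic to $G$. Otherwise it *identifies* $G$. We write $P_T(n)$ for the probability that $T$ fails on $G(n,1/2)$, which is the fraction of labeled $n$-node graphs on which it fails.

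**Partitions.** For cells $B,C$ of a node partition, let $d(v,B)$ be the number of neighbors of $v$ in $B$. Let $t(v;B,C)$ be the number of edges among the neighbors of $v$ with one end in $B$ and the other in $C$. The partition is *equitable* if the numbers $d$ depend only on the cell of $v$, and *NC-equitable* if the numbers $t$ do too.

Let $\pi_T(G)$ be the partition of the nodes by stable color. It is equitable for all our tests. For 1-WL it is the coarsest equitable partition refining the initial coloring, and for NC-1-WL the coarsest NC-equitable one. If a partition is (NC-)equitable for two graphs with the same numbers and initial colors, then by induction each cell has the same color in both graphs in every round. Conversely, two equivalent graphs have such a common partition once their nodes are matched by stable color.

The *defect* of a partition is the number of nodes minus the number of cells. A partition of defect $\delta$ has at most $2\delta$ nodes in non-singleton cells, and its cells contain at least $\delta/2$ disjoint pairs of nodes.

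**Definition 2** (Pattern). A *pattern* $(K,\sigma)$ is a graph $K$ with an equitable partition $\sigma$ that has no singleton cell. We regard it as a colored graph with one color per cell. It *occurs* in $G$ if $K$ is an induced subgraph of $G$ and every other node is adjacent to all or none of each cell. The *$T$-core* of $G$ is the pattern formed by the non-singleton cells of $\pi_T(G)$.

**Definition 3** (Ring). Two distinct cells are *linked* if the bipartite graph between them is neither empty nor complete. This defines the *link graph* of a pattern. An *$\ell$-ring* is a pattern with $\ell$ cells of size two whose link graph is a cycle.

The links of an $\ell$-ring are perfect matchings, and together they form either one $2\ell$-cycle or two $\ell$-cycles. To *twist* the ring is to replace one of these matchings by the other matching between the same two cells. This exchanges the two possibilities.

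## 3 The Failure Probability of NC-1-WL

Our first theorem answers the question of the introduction. All proofs not given in the text are in Appendix A.

**Theorem 1.** *We have*

$$P_{\text{1-WL}}(n)=\tfrac{32}{3}\,(n)_6\,2^{-3n}+O\big(2^{-4n+o(n)}\big),\qquad P_{\text{NC-1-WL}}(n)=128\,(n)_8\,2^{-4n}+O\big(2^{-5n+o(n)}\big).$$

*Hence NC-1-WL identifies all but a fraction $(12+o(1))n^2 2^{-n}$ of the graphs on which 1-WL fails. Given that 1-WL fails, its core is a 3-ring with probability at least $1-2^{-n+o(n)}$. The same holds for NC-1-WL with a 4-ring.*

The next theorem locates the upper end of the range in which NC-1-WL lies.

**Theorem 2.** $P_{\text{3-WL}}(n)=\big(\tfrac{2^{79}}{3}+O(1/n)\big)\,n^{16}\,2^{-12n}$.

**Hashing the whole neighborhood.** Liu et al. contrast their test with Subgraph-1-WL, whose hash function has to solve graph isomorphism. With one hop, this extra power only lowers the base of the exponential from $16/256$ to $15/256$.

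**Theorem 3.** *One-hop Subgraph-1-WL fails on $G(n,1/2)$ with probability*

$$2^{-27}\,(n)_8\,(15/256)^{n-8}+O\big(2^{-5n+o(n)}\big).$$

**Sparse graphs.** The ratio $4/3$ between the two exponents of Theorem 1 does not depend on the density.

**Theorem 4.** *Let $p=p(n)$ satisfy $npq/\ln n\to\infty$, and put $\rho=p^2+q^2$. On $G(n,p)$, 1-WL fails with probability $\rho^{(3+o(1))n}$ and NC-1-WL fails with probability $\rho^{(4+o(1))n}$. In particular, given that 1-WL fails, NC-1-WL succeeds with probability tending to one.*

**Neural networks.** Call an NC-GNN *injective* if its communicate, aggregate, update and readout functions are injective. With $L$ layers, it separates exactly the graphs that $L$ rounds of NC-1-WL separate (Liu et al., 2024, Theorem 3 and its proof).

**Theorem 5.** *An injective NC-GNN with at least eight layers fails to identify $G(n,1/2)$ with probability $128\,(n)_8\,2^{-4n}+O(2^{-5n+o(n)})$.*

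By comparison, a message passing GNN of any depth and width fails with probability at least $P_{\text{1-WL}}(n)$.

## 4 The Obstruction Framework

In this section, $T$ is 1-WL, NC-1-WL or 3-WL. A pattern is *$T$-stable* if $\pi_T(K,\sigma)=\sigma$. A *$T$-obstruction* is a $T$-stable pattern on which $T$ fails, with isomorphisms required to preserve colors.

**Lemma 6.** *(a) Suppose that a $T$-stable pattern $(K,\sigma)$ occurs in $G$. Then $\sigma$, completed by singletons, refines $\pi_T(G)$. Replacing $K$ by a $T$-equivalent pattern on the same cells preserves the stable color of every node and gives a $T$-equivalent graph.*

*(b) $T$ fails on $G$ if and only if the $T$-core of $G$ is a $T$-obstruction. Up to isomorphism, every graph $T$-equivalent to $G$ arises by such a replacement of the core.*

Large cores are rare, by the following two lemmas. For a partition $\pi$, put $\Phi(\pi)=\sum_{C\in\pi}\ln(1+2pq|C|)$.

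**Lemma 7.** *Fix a partition $\pi$ and $2m$ disjoint pairs of nodes. In $G(n,p)$, the probability that $d(u,C)=d(v,C)$ for all these pairs $\{u,v\}$ and all $C\in\pi$ is at most $e^{-m\Phi(\pi)/4}$.*

**Lemma 8.** *Fix $r\ge1$. In $G(n,1/2)$, the partition after three rounds of 1-WL has defect at least $r$ with probability at most $2^{-rn+o(n)}$.*

These lemmas reduce the failure probability to a finite count. Let $\delta$ be the least defect of a $T$-obstruction. Let $N_s$ be the number of $T$-obstructions of defect $\delta$ on the node set $\{1,\dots,s\}$, with the cells unordered. Then

$$P_T(n)=\sum_{s\le2\delta}\binom ns N_s\,2^{-\binom s2-\delta(n-s)}+O\big(2^{-(\delta+1)n+o(n)}\big).\tag{1}$$

To prove this, let $X$ count the occurrences of obstructions of defect $\delta$. An outside node is adjacent to all or none of a cell $C$ with probability $2^{-(|C|-1)}$, so the sum in Eq. (1) equals $\mathbb EX$.

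Suppose that $\pi_{\text{1-WL}}(G)$ has defect at most $\delta$. The partition given by an occurrence refines $\pi_T(G)$, which refines $\pi_{\text{1-WL}}(G)$. Comparing defects shows that all three are equal. So $X\le1$, and by Lemma 6(b), $X=1$ exactly when $T$ fails. The remaining event has probability at most $2^{-(\delta+1)n+o(n)}$ by Lemma 8, and $X\le n^{O(1)}$ always. This proves Eq. (1).

It remains to find the obstructions of least defect.

**Lemma 9.** *Every 1-WL-obstruction has at least six nodes, and those with three cells of size two are exactly the 3-rings. Every NC-1-WL-obstruction has at least eight nodes, and those with four cells of size two are exactly the 4-rings. In both cases the twisted ring is, up to isomorphism, the only other pattern equivalent to the ring.*

**Lemma 10.** *Every 3-WL-obstruction has defect at least 12. Those of defect 12 have at most 16 nodes. Those of defect 12 on 16 nodes have four cells of size four, and there are $81\cdot2^{22}$ of them on four given cells.*

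## 5 Related Work

Babai et al. (1980) showed that color refinement identifies almost all graphs. Babai & Kučera (1979) bounded its failure probability by $c^{-n}$ for some $c>1$, and Lemma 8 follows their plan of examining a few rounds in turn. Later work treats sparser and randomly perturbed graphs (Czajka & Pandurangan, 2008; Anastos et al., 2025) and the number of rounds needed (Rybicki et al., 2026). We have not found the exact failure rate of any Weisfeiler-Leman test in this literature, and an upper bound alone does not allow conditioning on failure. The idea that the cheapest local symmetry dominates goes back to the study of automorphisms by Erdős & Rényi (1963).

Arvind et al. (2017) and Kiefer et al. (2022) characterized the graphs that 1-WL identifies, and the 1-WL half of Lemma 9 can be read off from their work. Barceló et al. (2025) compare NC-1-WL with an edge-based test by means of separating examples.

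For 3-WL, Fuhlbrück et al. (2021) analyzed color classes of size at most four, including the 16-node example that governs Theorem 2. Schneider & Schweitzer (2025) classified the relations between color classes of size at most seven and developed rules for deleting classes. Lemma 10 builds on both papers. Its new content is that larger classes cannot produce a smaller defect. It is also the only place where we use classification results.

## 6 Conclusions

Measured by the exponent of the failure probability, 1-WL, NC-1-WL and 3-WL have strengths 3, 4 and 12. NC-1-WL thus removes almost all failures of 1-WL, while almost all of its own failures are removed by 3-WL. The results are asymptotic and concern expressiveness, not training. Appendix B shows that triangle counts already account for the leading term of the gain. We leave open the exponent of $k$-WL for $k\ge4$.

## A Proofs of Theorems and Lemmas

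### A.1 Proof of Theorem 1

A pattern on $s$ nodes has defect at least $s/2$, with equality exactly when all cells have size two. By Lemma 9, the obstructions of least defect are therefore the 3-rings for 1-WL and the 4-rings for NC-1-WL.

Six nodes can be paired in 15 ways. There are then two choices for each of the three links and two choices inside each pair, so $N_6=15\cdot2^6$.

Eight nodes can be paired in 105 ways, and there are three 4-cycles on the pairs. Each link is one of two matchings, each of the two non-links is empty or complete, and each pair is an edge or not. So $N_8=105\cdot3\cdot2^{10}$. Eq. (1) gives the leading terms

$$\frac{(n)_6}{720}\cdot960\cdot2^{-15-3(n-6)}=\tfrac{32}3(n)_6\,2^{-3n},\qquad \frac{(n)_8}{40320}\cdot322560\cdot2^{-28-4(n-8)}=128\,(n)_8\,2^{-4n}.$$

A failure of NC-1-WL is a failure of 1-WL, so the conditional probability is the ratio of the two probabilities. If a test fails and its core is not the stated ring, then the core has defect at least $\delta+1$. Lemma 8 now gives the last claim. ∎

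### A.2 Proof of Theorem 2

By Lemma 10, $\delta=12$, $N_s=0$ for $s>16$, and $N_{16}=\frac{16!}{(4!)^5}\cdot81\cdot2^{22}$. The term $s=16$ of Eq. (1) is

$$\frac{(n)_{16}}{2^{15}\cdot243}\cdot81\cdot2^{22}\cdot2^{-120-12(n-16)}=\frac{2^{79}}3\,(n)_{16}\,2^{-12n}.$$

The other terms are $O(n^{15}2^{-12n})$. ∎

### A.3 Proof of Theorem 3

Suppose that $\pi=\pi_{\text{1-WL}}(G)$ has defect at most 4. Subgraph-1-WL refines NC-1-WL. By Lemmas 6 and 9, it can fail only if the core is a 4-ring, and then only against the twisted graph $G'$.

Swapping the two nodes of every pair is an automorphism of both graphs. It follows that $G$ and $G'$ are equivalent if and only if every node has isomorphic rooted neighborhoods in the two graphs, colored by $\pi$. Sufficiency follows by induction on the rounds. Necessity holds because the stable colors determine the 1-WL colors.

The neighborhood of a node outside the ring contains some of the pairs in full and misses the others. If it misses a pair, the remaining links form paths, and the twist can be undone by swaps inside pairs. If it contains all four pairs, it detects the twist.

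Now let $A,B,C,D$ be the pairs in cyclic order. Let $v\in A$ have neighbors $b\in B$ and $b'\in D$. If there are no edges between $A$ and $C$, the neighborhood of $v$ is the same up to isomorphism in both graphs. If $A$ is complete to $C$, the twist changes whether $b$ and $b'$ have a common neighbor in $C$, so $v$ detects it.

Hence the test fails exactly when both non-links are empty and no outside node is adjacent to all four pairs. The expected number of such occurrences is

$$\binom n8\cdot105\cdot3\cdot2^{8}\cdot2^{-28}\,(15/256)^{n-8}=2^{-27}(n)_8\,(15/256)^{n-8}.$$

The error term follows as in Eq. (1). ∎

### A.4 Proof of Theorem 4

Put $\lambda=npq$. Since $\rho^n\le e^{-2\lambda}$, every fixed power of $n$ is $\rho^{-o(n)}$.

**Lower bounds.** Let $\ell=3$ for 1-WL and $\ell=4$ for NC-1-WL. A fixed $\ell$-ring on fixed nodes occurs with probability at least $(pq)^{\binom{2\ell}2}\rho^{\ell(n-2\ell)}=\rho^{(\ell+o(1))n}$. The twisted graph $G'$ is then equivalent to $G$ by Lemmas 6(a) and 9.

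To see that $G'\not\cong G$, compare the adjacency matrices. They agree on the invariant subspace of vectors that are constant on each pair. Its orthogonal complement is spanned by the differences within pairs. There the matrices act as signed adjacency matrices of an $\ell$-cycle that differ in one sign, plus a common diagonal matrix. The only closed walks of length $\ell$ that use that edge an odd number of times are the $2\ell$ traversals of the cycle. So the traces of the $\ell$-th powers differ by $4\ell$.

**Upper bounds.** By Lemmas 6 and 9, failure requires an equitable partition with $s\ge2\ell$ nodes in non-singleton cells.

First let $s\le n/2$. There are at most $n^s$ such partitions. A singleton is adjacent to all or none of a cell of size $c\ge2$ with probability $p^c+q^c\le\rho^{c/2}$. The expected number of equitable ones is thus at most

$$\big(n\rho^{(n-s)/2}\big)^s=\rho^{(1-o(1))s(n-s)/2},$$

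uniformly in $s$. The sum over $2\ell\le s\le n/2$ is at most $\rho^{(\ell-o(1))n}$.

Now let $s>n/2$. The cells of such a partition $\pi$ contain $2m$ disjoint pairs, where $m=\lfloor n/16\rfloor$. By Lemma 7, $\pi$ is equitable with probability at most $e^{-m\Phi(\pi)/4}$. Put $x_C=|C|/n$ and $h(\pi)=\sum_Cx_C\ln(e/x_C)\ge1$. At most $n!/\prod_C|C|!\le e^{nh(\pi)}$ partitions have the same cell sizes as $\pi$, and there are at most $2^n$ lists of sizes.

There is a sequence $\varepsilon_n\to0$ with

$$x\ln(e/x)\le\varepsilon_n\ln(1+2\lambda x)\qquad\text{for }1/n\le x\le1.$$

Indeed, the ratio of $x\ln(e/x)$ to $\ln(1+2\lambda x)$ is at most

- $\ln(en)/\lambda$ for $x\le1/\lambda$,
- $\lambda^{-1/2}\ln(e\sqrt\lambda)$ for $1/\lambda<x\le\lambda^{-1/2}$, and
- $2/\ln\lambda$ for $x>\lambda^{-1/2}$.

Hence $\Phi(\pi)\ge h(\pi)/\varepsilon_n$, and the total probability is at most $2^n\max_{h\ge1}e^{nh-mh/(4\varepsilon_n)}=e^{-\omega(n)}$. This is negligible because $\rho\ge1/2$. ∎

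### A.5 Proof of Theorem 5

The network fails whenever NC-1-WL does. By Lemma 8, outside an event of probability $2^{-5n+o(n)}$, the partition after three rounds of NC-1-WL has defect at most 4. Each proper refinement lowers the defect, so round 8 does not refine round 7.

A graph $H$ with the same multiset of round-8 colors has the same numbers of colors as $G$ in rounds 7 and 8, so its partition is stable as well. The round-8 colors record the numbers $d$ and $t$ of the round-7 partition. Thus $H$ is NC-1-WL-equivalent to $G$, and Theorem 1 applies. ∎

### A.6 Proof of Lemma 6

(a) Complete $\sigma$ by singletons. Every number $d$ or $t$ that involves a singleton is determined by the edges at singletons and the numbers $d$ of $\sigma$. These numbers are therefore constant on cells and unchanged by the replacement. This settles 1-WL and NC-1-WL.

For 3-WL, extend Duplicator's winning strategy on the patterns by the identity on the other nodes. The extension still wins, because adjacency to an outside node depends only on the cell. This also applies when the game starts with pebbles on any two nodes of the same cell, which proves the claims about node colors.

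(b) Let $H$ be $T$-equivalent to $G$, and match their nodes by stable color. The color of a singleton determines its adjacency to every cell, so $G$ and $H$ differ only inside the core.

The two cores are $T$-stable and $T$-equivalent. For 1-WL and NC-1-WL, restrict the numbers $d$ and $t$. For 3-WL, winning bijections preserve stable colors and hence restrict to the cores. Isomorphisms also preserve stable colors, so $G\cong H$ if and only if the colored cores are isomorphic. By (a), every pattern equivalent to the core arises from some such $H$. ∎

### A.7 Proof of Lemma 7

We first bound the atoms of a binomial variable. Put $y=pqx$. Fourier inversion and $|q+pe^{i\theta}|^2=1-2pq(1-\cos\theta)$ give

$$\Pr[\mathrm{Bin}(x,p)=j]\le\frac1{2\pi}\int_{-\pi}^{\pi}e^{-y(1-\cos\theta)}\,d\theta\le\frac1{2\pi}\int_{-\pi}^{\pi}\frac{d\theta}{1+y(1-\cos\theta)}=(1+2y)^{-1/2}.$$

Split the pairs into two groups of $m$, and let $W_i$ be the set of nodes not covered by group $i$. Every node lies in $W_1\cup W_2$, and $x\mapsto\ln(1+2pqx)$ is increasing and subadditive. So for one $i$ we have

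$$\sum_C\ln(1+2pq|C\cap W_i|)\ge\Phi(\pi)/2.$$

Choose one node from each pair of group $i$, and reveal all edges except those between chosen nodes and $W_i$. This reveals every edge at the partners of the chosen nodes. Each chosen node must then have a prescribed number of neighbors in each $C\cap W_i$. These numbers are independent binomial variables, so the probability is at most $e^{-(m/2)(\Phi(\pi)/2)}$. ∎

### A.8 Proof of Lemma 8

Let $\pi_j$ be the partition after round $j$.

**Round 1.** There are at most $n^{n/30}$ partitions with at most $n^{1/30}$ cells. For large $n$, each contains $2\lfloor n/5\rfloor$ disjoint pairs within its cells. If the partition is $\pi_1$, paired nodes have equal degrees. By Lemma 7 for the one-cell partition, this has probability at most $n^{-n/20+o(n)}$. So $\pi_1$ has more than $n^{1/30}$ cells, except with probability $2^{-\omega(n)}$.

**Round 2.** Let $m=\lceil n^{0.99}\rceil$. Suppose that $\pi_1$ has more than $n^{1/30}$ cells and that $\pi_2$ has defect at least $4m$. Then $\pi_1$ and some $2m$ disjoint pairs satisfy the event of Lemma 7, with $\Phi(\pi_1)\ge n^{1/30}\ln(3/2)$. A union bound over at most $n^{n+4m}$ choices gives probability at most

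$$\exp\big(O(n\log n)-\Omega(n^{1.02})\big)=2^{-\omega(n)}.$$

**Round 3.** In the remaining case, all nodes outside some set $Z$ of size $8m$ are singletons of $\pi_2$. If $\pi_3$ has defect at least $r$, split its cells to get a partition of defect exactly $r$. Its non-singleton cells lie in $Z$, and each node outside $Z$ is adjacent to all or none of each such cell. There are at most $n^{8m+2r}=2^{o(n)}$ choices of $Z$ and the partition. Each has probability $2^{-r(n-8m)}$. ∎

### A.9 Proof of Lemma 9

Equivalent patterns have the same link graph and agree between unlinked cells. They are isomorphic if their restrictions to the components of the link graph are, and equivalence passes to these restrictions.

Linked cells $A,B$ cannot have coprime sizes, because the number of edges between them is a multiple of both sizes and lies strictly between $0$ and $|A||B|$. So a component with at most seven nodes is a single cell, has sizes $(3,3)$ or $(4,2)$, or consists of pairs.

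**A single cell.** A regular graph on at most five nodes is determined by its degree. On six or seven nodes, the only ambiguities are $C_6$ versus $2C_3$, $C_7$ versus $C_3+C_4$, and their complements. The triangle counts are $0$ versus $2$ and $0$ versus $1$, and for the complements $2$ versus $0$ and $7$ versus $6$. NC-1-WL resolves all four cases.

**Sizes $(3,3)$.** Each cell is empty or complete, and the link is a perfect matching or its complement. The numbers $d$ determine the pattern.

**Sizes $(4,2)$.** The link splits the larger cell into the neighborhoods of the two other nodes. An ambiguity arises only if the larger cell induces a perfect matching or its complement. That matching either joins the nodes within each half or crosses between the halves. The two crossing choices are isomorphic. The number of edges inside a half decides between the two cases, and it is one of the numbers $t$.

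**Pairs.** Let $\Gamma$ be the link graph. Order each pair, and give a link the sign $+$ if it matches the first nodes and $-$ otherwise. The 1-WL-equivalent patterns are the other signings of $\Gamma$. Reordering a pair flips all signs at that vertex of $\Gamma$. Thus two signings give isomorphic patterns exactly when every cycle has the same sign product in both (Zaslavsky, 1982).

If $ABC$ is a triangle of $\Gamma$ and $v\in A$, then $t(v;B,C)$ is 1 or 0 according as the triangle is positive or negative. All other numbers $t$ are determined by the numbers $d$. So every signing is NC-equitable, and two signings are NC-1-WL-equivalent exactly when they agree on the sign of every triangle.

Consequently, 1-WL identifies the pattern if and only if $\Gamma$ is a forest. NC-1-WL identifies it if and only if the triangles span the cycle space of $\Gamma$ over $\mathbb F_2$. On at most three vertices, the first condition fails only for the triangle. On at most four vertices, the second fails only for the 4-cycle. A cycle has exactly two classes of signings, and twisting exchanges them. ∎

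### A.10 Proof of Lemma 10

**Coherent configurations.** A *coherent configuration* is a partition of $\Omega^2$ into *basis relations* with three properties:

- the diagonal is a union of basis relations;
- the transpose $r^\top$ of a basis relation is a basis relation;
- for basis relations $r,s$, the number of $z$ with $(x,z)\in r$ and $(z,y)\in s$ depends only on the basis relation containing $(x,y)$.

A *relation* is a union of basis relations. Relations are closed under intersection and composition, which we write as a product. The diagonal basis relations split $\Omega$ into *fibers*. Every basis relation lies in a product of two fibers, where it has constant out-degree and in-degree, its *valencies*. Distinct fibers $X,Y$ are *linked* if $X\times Y$ is not a single basis relation.

An *algebraic isomorphism* $\varphi$ is a bijection between the basis relations of two configurations that preserves the numbers above. A bijection $g$ of points *realizes* $\varphi$ if $g(r)=\varphi(r)$ for all $r$. A configuration is *separable* if every algebraic isomorphism from it is realized.

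The coarsest configuration in which the edges and colors of a graph are relations is its *coherent closure*. Its fibers are the cells of $\pi_{\text{3-WL}}$. We use four published facts.

**(F1)** 3-WL identifies a colored graph if and only if its coherent closure is separable (Fuhlbrück et al., 2021, Theorem 2.5).

**(F2)** Among configurations with fibers of size at most four, all those on at most 15 points are separable. On 16 points exactly one, up to isomorphism, is not (Fuhlbrück et al., 2021, Section 11). This is the Cai-Fürer-Immerman configuration $\mathcal C$ over $K_4$, which has four fibers of size four. Inside each fiber, the off-diagonal basis relations are the three perfect matchings. Between two fibers there are two basis relations of shape $2K_{2,2}$. The three other fibers split a given fiber along its three different matchings.

**(F3)** A configuration with one fiber and at most 12 points is separable, and its basis relations are the orbits of its automorphism group on pairs. This is part of the classification of small association schemes (Hanaki & Miyamoto, 2003; see Chen & Ponomarenko, 2019).

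**(F4)** Between two linked fibers of size five, some basis relation is a perfect matching. Between two linked fibers of size six, some basis relation is a perfect matching, $2K_{3,3}$, $C_{12}$ or $3K_{2,2}$ (Schneider & Schweitzer, 2025, Lemma 4.2).

**Three reductions.** These are forms of the deletion rules in the two papers just cited.

(R1) If the fibers split into two groups with no links between them, and both restrictions are separable, then so is the configuration. One takes the union of two realizations.

(R2) Suppose that a basis relation $f$ is a function from a fiber $Y$ onto another fiber $X$. If the configuration without $X$ is separable, then so is the whole.

Indeed, realize $\varphi$ outside $X$ by $g$, and put $g(f(y))=\varphi(f)(g(y))$. This defines a bijection on $X$, because $g$ respects the relation $ff^\top$. The basis relation containing $(f(y),z)$ is determined by the one containing $(y,z)$, through the numbers that $\varphi$ preserves. Apply this first to $z\notin X$ and then to $z\in X$.

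(R3) Say that $X$ *halves* $Y$ if $X\times Y$ consists of two basis relations, each a disjoint union of two complete bipartite graphs. Suppose that $|Y|\le12$ and that all fibers linked to $Y$ halve it into the same two halves. If the configuration without $Y$ is separable, then so is the whole.

Indeed, realize $\varphi$ outside $Y$ and on $Y$ separately. By (F3), an automorphism of the restriction to $Y$ exchanges the halves. So we can make the two maps respect a basis relation $r\subset X\times Y$ for one linked $X$. For any other linked $X'$, a basis relation $r'\subset X'\times Y$ equals $(r'r^\top)r$ and is respected too.

Call a configuration *reduced* if its fibers are connected by links and no basis relation between distinct fibers has a valency equal to one. By (R1) and (R2), every non-separable configuration has a reduced non-separable restriction to a union of fibers.

**Claim.** *A reduced configuration whose fiber partition has defect at most 11 is separable.*

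For one fiber this is (F3). Otherwise each fiber has a link consisting of at least two basis relations of valency at least two, so it has at least four points. Linked fibers do not have coprime sizes. The possible lists of sizes are thus

$$(4,4),\quad(4,4,4),\quad(5,5),\quad(4,8),\quad(4,6),\quad(4,4,6),\quad(6,6).$$

The first two are covered by (F2), and the third is excluded by (F4).

We need one observation for the rest. Let $r\subset X\times Y$ be a basis relation in which each $y\in Y$ has two neighbors, forming a set $N(y)$. Let $e$ be the basis relation containing an ordered pair of distinct points of some $N(y)$. The relation $r\cap er$ is nonempty, so it equals $r$. Hence $e$ is symmetric and every $N(y)$ is an edge of $e$. By coherence, each edge of $e$ arises equally often.

If $|X|=4$ and $X$ is linked to $Y$, then $X\times Y$ consists of two such basis relations. The graph $e$ is $2K_2$, $C_4$ or $K_4$, and its number of edges divides $|Y|$. We call $e$ the *type* of the link. For type $2K_2$, $X$ halves $Y$.

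**Sizes $(4,8)$.** Type $2K_2$ is covered by (R3), so let the type be $C_4$. Realize $\varphi$ on $Y$. The realization preserves $|N(y)\cap N(y')|$, so it induces an adjacency-preserving bijection between the edges of the 4-cycles $e$ and $\varphi(e)$. Such a bijection comes from a bijection of their vertices. The combined map respects $r$ and $e$. It therefore also respects the two remaining basis relations, the complement of $r$ and the diagonals of $e$.

**Sizes $(4,6)$.** By (R3) we may assume type $K_4$. Then $Y$ is the edge set of the complete graph on $X$. Disjointness of edges is a basis relation $a$ of valency one, and the other pairs of distinct edges form an octahedron.

Let $s$ be a basis relation inside the octahedron. For $x\in N(y)$, the number $j$ of $s$-successors of $y$ that contain $x$ is constant, so $s$ has valency $2j$. If $j=2$, then $s$ is the whole octahedron. If $j=1$, then $s$ induces a directed triangle on the three edges at each $x$, and the octahedron is $s\cup s^\top$.

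In the second case, multiplication by $a$ on either side permutes $\{s,s^\top\}$. Transposing shows that both sides give the same permutation, so $asa=s$. In both cases, then, the permutation $a$ is an automorphism of the restriction to $Y$.

Realize $\varphi$ on $Y$ by $h$, which is an isomorphism of octahedra. The eight faces of the octahedron fall into two classes of alternate faces, and $a$ exchanges the classes. One class consists of the four stars of the points of $X$. Hence $h$ or $h\circ a$ takes stars to stars, and that map extends to a realization on $X\cup Y$.

**Sizes $(4,4,6)$.** Let the fibers be $X_1,X_2,Y$. Suppose first that every link to $Y$ has type $2K_2$. Two different halvings of $Y$ would intersect in an equivalence relation with classes of sizes one and two, contradicting constant valency. So (R3) and (F2) apply.

Suppose instead that the link from $X_1$ to $Y$ has type $K_4$. Then $X_1$ has only one off-diagonal basis relation. It is not linked to $X_2$, since 6 does not divide 4. So $X_2$ is linked to $Y$.

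By the previous case, $Y$ has no symmetric loopless relation of valency two, and $a$ is its only loopless basis relation of valency one. Thus the link from $X_2$ also has type $K_4$ and defines the same octahedron. The star of each point of $X_2$ is equal or opposite to the star of exactly one point of $X_1$. Having three or zero common neighbors in $Y$ is therefore a relation that links $X_1$ and $X_2$, a contradiction.

**Sizes $(6,6)$.** Let $r\subset X\times Y$ be given by (F4). If $r$ is $2K_{3,3}$, its complement cannot split, because valency one is excluded. So (R3) applies.

Suppose that some basis relation $r$ between $X$ and $Y$ is $C_{12}$. Distances in this cycle define relations. Those of odd distance have valency two and cannot split. Within each fiber, distance two is a basis relation by the observation, and distance six has valency one. Distance four is their product, so it is a basis relation too. Hence any isomorphism from the cycle $r$ to the cycle $\varphi(r)$ that respects the fibers realizes $\varphi$.

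Finally, suppose that $r$ is $3K_{2,2}$ and that no basis relation is $C_{12}$. The components of $r$ split each fiber into three blocks. Realize $\varphi$ on $X$ and on $Y$. Each realization induces a bijection from the components of $r$ to those of $\varphi(r)$.

By (F3), the automorphism group of each of the two restrictions acts on its blocks as $S_3$ or $A_3$. If one acts as $S_3$, we can make the two bijections agree. If both act as $A_3$, then a cyclic orientation of the blocks of $X$ is a relation $o$, and $r^\top or$ is the corresponding relation on $Y$. The two bijections then differ by a rotation, so again we can make them agree.

The combined map respects $r$. We are done unless the complement of $r$ splits into two basis relations $r_1,r_2$ of valency two. If the $r_1$-neighborhoods of the points of $X$ are blocks, then $r_1=(r_1r^\top)r$ is respected, and so is $r_2$. The same holds with $X$ and $Y$ exchanged.

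Otherwise each point has one $r_1$-neighbor in each of the two blocks of the other fiber outside its own component of $r$. Then $r_1$ is a double cover of a hexagon, so it is $C_{12}$ or $2C_6$. The first is excluded by assumption. In the second, distance three is a perfect matching between $X$ and $Y$, which is also excluded. This proves the Claim.

**Conclusion.** By (F1) and the Claim, every 3-WL-obstruction has defect at least 12. If its defect is 12, its coherent closure is itself reduced, because deleting a fiber lowers the defect. It then has one fiber, or at most four fibers of size at least four. So it has at most 16 nodes, and 16 nodes force four fibers of size four. By (F2), the closure is then a copy of $\mathcal C$.

On four given cells there are $6^4$ copies of $\mathcal C$, one for each assignment of the three matchings of every cell to the other three cells. Consider a graph whose edge set is a relation of such a copy.

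If the graph is empty or complete between two cells, merge the two basis relations there, and likewise their transposes. The result is still coherent, because two different splittings of a third cell meet in single points. So the closure of the graph is not $\mathcal C$. If instead the graph uses exactly one basis relation $r$ between every two cells, the products $rr^\top$ recover all the matchings, and the closure is $\mathcal C$.

There are $2^6$ choices between the cells and $2^3$ choices inside each cell. The total is $6^4\cdot2^6\cdot8^4=81\cdot2^{22}$. ∎

## B Comparison with Counting 3-Cycles

Liu et al. also consider the baseline that runs 1-WL with triangle counts as initial features. Its failure probability is likewise $128\,(n)_8\,2^{-4n}+O(2^{-5n+o(n)})$.

The baseline is no stronger than NC-1-WL. By Lemma 8, it therefore suffices to show that it is equally strong on graphs $G$ for which $\pi_{\text{1-WL}}(G)$ has defect at most 4.

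Let $H$ be equivalent to such a graph under the baseline. By Appendix A.9, their 1-WL-cores are isomorphic except possibly on one component of the link graph. This component has sizes $(4,2)$ or consists of at most four pairs. At each of its nodes, the triangles not contained in the component are counted by the numbers $d$. So the triangle counts within the component agree as well.

For sizes $(4,2)$, the count at the smaller cell determines the component. For at most four pairs, the numbers of positive triangles through the vertices of $\Gamma$ determine the sign of every triangle. In both cases $H$ is NC-1-WL-equivalent to $G$. ∎
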